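\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}

\title{A short proof of the topological derivative formula\\ for PDEs on surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Gangl and Sturm for the topological
derivative of a tracking-type cost function constrained by a two-material
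elliptic equation on a closed hypersurface of $\VR^d$. We approximate both the
corrector and its flux by smooth fields with compact support. A single energy
estimate then gives the asymptotics of the state, and the formula follows by
expanding the cost. The proof covers every $d\ge2$, every inclusion shape and
both tracking terms. It needs no perturbed adjoint state, compactness argument,
extension operator or decay estimate.
\end{abstract}

\section{Introduction}

Inserting a small inclusion into a design changes its cost, and the topological
derivative is the limit of this change per unit volume of the inclusion. The
notion goes back to \cite{EKS} and was made rigorous in \cite{SZ,GGM}. Gangl and
Sturm \cite[Thm.~3.2]{GS} computed it for a transmission problem posed on a
surface. The purpose of this paper is to prove their theorem more simply.

The proof in \cite{GS} uses the averaged adjoint method of \cite{Sturm}; see
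\cite{Amstutz22,Wachsmuth} for later accounts in Euclidean domains. It studies
two rescaled families, the variations of the state and of the averaged adjoint
state. Each is bounded a priori and extended to the whole space, a weakly
convergent subsequence is extracted, and the limit is identified by density and
uniqueness. Two more weak limits are needed for the terms of order zero, and for
these the reader is referred to \cite{Sturm}.

A known way to avoid the second family is Delfour's method \cite{Delfour}, which
uses only the unperturbed adjoint state. It requires, however, strong
convergence of the variation of the state to its limit, the corrector $K$. In
Euclidean domains such convergence has been obtained from the decay of $K$ at
infinity \cite{Amstutz06}, from a projection of $K$ and an intermediate boundary
value problem \cite[Thm.~4.3]{GSquasi}, and from weak convergence followed by
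convergence of the energies \cite[Lems.~2.8, 2.9]{Wachsmuth}. The work closest to
ours is \cite{GSquasi}. It treats gradient tracking by Delfour's method and
returns to the averaged adjoint for $L_2$ tracking; see also the comparison of
methods in \cite{BS}.

Our simplification is to approximate the \emph{flux} of $K$, as well as $K$
itself, with compact support. The equation for $K$ can be tested only with
functions on the whole tangent space, which the variation of the state is not.
A compactly supported divergence-free field, by contrast, can be tested with any
function defined near its support. The error equation therefore reduces to an
integral over one fixed ball, on which the rescaled metric tends uniformly to
the Euclidean one. Coercivity then gives strong convergence at once, for both
tracking terms. Bounding an energy error by means of an auxiliary flux is the
idea of Prager and Synge \cite{PS}, familiar from a posteriori error analysis
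\cite{Repin}, and the approximation we need is a classical fact about the
Helmholtz decomposition \cite[Ch.~II]{Sohr}, which we reprove in a few lines.
Our contribution is to use these two tools in place of the asymptotic analysis
described above.

The setting is that of \cite{GS}. Let $M\subset\VR^d$, $d\ge2$, be a smooth
compact submanifold of dimension $n:=d-1$ without boundary, with surface gradient
$\nabla^M$. Fix $\beta_1,\beta_2,\gamma_1,\gamma_2>0$ and $f_1,f_2\in\VR$. For
an open set $\Omega\subset M$ put
$\beta_\Omega:=\beta_1\chi_\Omega+\beta_2\chi_{M\setminus\Omega}$, and define
$\gamma_\Omega$ and $f_\Omega$ likewise. The state $u=u(\Omega)\in H^1(M)$ solves
\begin{equation}\label{eq:state}
\int_M\beta_\Omega\nabla^Mu\cdot\nabla^Mv+\gamma_\Omega uv\;dx
=\int_Mf_\Omega v\;dx\qquad\text{for all }v\in H^1(M).
\end{equation}
Given $u_d\in H^1(M)$ and $\alpha_1,\alpha_2\ge0$, the cost of $\Omega$ is
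\begin{equation}\label{eq:cost}
\Cj(\Omega):=\alpha_1\int_M|u(\Omega)-u_d|^2\;dx
+\alpha_2\int_M|\nabla^M(u(\Omega)-u_d)|^2\;dx .
\end{equation}
Let $q\in M\setminus\overline\Omega$, let the columns of $V\in\VR^{d\times n}$
be an orthonormal basis of $T_qM$, and let $\omega\subset\VR^n$ be a bounded
domain containing the origin. With $T_\eps(x):=\exp_q(\eps Vx)$ and
$\omega_\eps:=T_\eps(\omega)$, the topological derivative is
\begin{equation}\label{eq:TD}
d\Cj(\Omega)(q):=\lim_{\eps\searrow0}
\frac{\Cj(\Omega\cup\omega_\eps)-\Cj(\Omega)}{|\omega_\eps|}.
\end{equation}

\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} contains the change of variables and the approximation
lemma. The theorem is stated and proved in Section~\ref{sec:main}.

\subsection*{Notation and definitions}

We write $\|\cdot\|_S$ for the $L_2$ norm of a function or vector field over a
set $S$, and omit $S$ when $S=\VR^n$. We abbreviate $[\beta]:=\beta_1-\beta_2$
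and $\beta_\omega:=\beta_1\chi_\omega+\beta_2\chi_{\VR^n\setminus\omega}$, and
similarly for $\gamma$ and $f$. All limits are taken as $\eps\searrow0$.

The Beppo-Levi space $\dot{BL}(\VR^n)$ consists of the functions
$v\in H^1_{\mathrm{loc}}(\VR^n)$ with $\nabla v\in L_2(\VR^n)^n$, modulo
constants. It is a Hilbert space with norm $\|\nabla v\|$; see \cite{DL,OS}. The
variational equations defining the state, the adjoint state and the correctors
are thus all uniquely solvable by the Lax--Milgram lemma.

\section{Preliminaries on the surface and its tangent space}\label{sec:prelim}

\subsection{Singular perturbation and rescaling}

The map $\Phi(x):=\exp_q(Vx)$ parametrises $M$ near $q=\Phi(0)$, and
$\partial\Phi(0)=V$. Its metric tensor
$\mathsf G:=\partial\Phi^\top\partial\Phi$ therefore satisfies $\mathsf G(0)=I$.
Set
\[
g_\eps(x):=\sqrt{\det\mathsf G(\eps x)},\qquad
A_\eps(x):=g_\eps(x)\,\mathsf G(\eps x)^{-1},\qquad
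S_\eps v:=\eps^{-1}\,v\circ T_\eps .
\]
Let $B\subset\VR^n$ be an open ball containing $\omega$. For $\eps$ small,
depending on $B$, the map $T_\eps$ is a diffeomorphism of $B$ onto an open subset
of $M\setminus\overline\Omega$. Since
$\nabla S_\eps v(x)=\nabla(v\circ\Phi)(\eps x)$, the usual coordinate formulas
read, for $h\in L_1(M)$ and $v,w\in H^1(M)$,
\begin{equation}\label{eq:change}
\begin{aligned}
\eps^{-n}\int_{T_\eps(B)}h\;dx&=\int_Bg_\eps\,h\circ T_\eps\;dx,\\
g_\eps\,(\nabla^Mv\cdot\nabla^Mw)\circ T_\eps
&=A_\eps\nabla S_\eps v\cdot\nabla S_\eps w\quad\text{in }B.
\end{aligned}
\end{equation}
Moreover, $g_\eps\to1$ and $A_\eps\to I$ uniformly on $B$. In particular
$\eps^{-n}|\omega_\eps|\to|\omega|$.

\begin{lemma}\label{lem:scaling}
For every fixed ball $B\supset\omega$ the following hold.
\begin{enumerate}
\item For all small $\eps$ and all $v\in H^1(M)$,
\[
\|v\circ T_\eps\|_B\le2\eps^{-n/2}\|v\|_M,\qquad
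\|\nabla S_\eps v\|_B\le2\eps^{-n/2}\|\nabla^Mv\|_M .
\]
\item For $\varphi\in C_c^\infty(B)$ let
$\varphi_\eps:=\eps\,\varphi\circ T_\eps^{-1}$ on $T_\eps(B)$ and
$\varphi_\eps:=0$ on the rest of $M$. Then
$\eps^{-n/2}\|\varphi_\eps\|_M\to0$ and
$\eps^{-n/2}\|\nabla^M\varphi_\eps\|_M\to\|\nabla\varphi\|$.
\item If $v$ is $C^1$ near $q$, then $v\circ T_\eps\to v(q)$ and
$\nabla S_\eps v\to V^\top\nabla^Mv(q)$ uniformly on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:change}, (a) holds as soon as $g_\eps\ge1/4$ and $A_\eps\ge I/4$ on
$B$, and the squares of the two quantities in (b) are
$\eps^2\int_Bg_\eps\varphi^2\,dx$ and
$\int_BA_\eps\nabla\varphi\cdot\nabla\varphi\,dx$. Part (c) follows from the
chain rule
$\nabla S_\eps v(x)=\partial\Phi(\eps x)^\top\nabla^Mv(T_\eps(x))$.
\end{proof}

\subsection{Approximation with compact support}

\begin{lemma}\label{lem:approx}
Let $\delta>0$.
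\begin{enumerate}
\item For every $s\in L_2(\VR^n)$ there is $\theta\in C_c^\infty(\VR^n)$ with
$\|s-\Delta\theta\|\le\delta$.
\item Let $K\in\dot{BL}(\VR^n)$, and let $\sigma\in L_2(\VR^n)^n$ be orthogonal
to $\nabla v$ for every $v\in\dot{BL}(\VR^n)$. Then there are
$\varphi\in C_c^\infty(\VR^n)$ and $\tau\in C_c^\infty(\VR^n)^n$ with
\[
\Div\tau=0,\qquad\|\nabla(K-\varphi)\|^2+\|\sigma-\tau\|^2\le\delta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $h\in L_2(\VR^n)$ is orthogonal to $\Delta C_c^\infty(\VR^n)$, then
$\Delta h=0$ as a distribution. Its Fourier transform satisfies
$|\xi|^2\hat h(\xi)=0$, so $h=0$. Hence $\Delta C_c^\infty(\VR^n)$ is dense.

(b) Applying (a) to each component, choose $W\in C_c^\infty(\VR^n)^n$ with
$\|\nabla K+\sigma-\Delta W\|\le\delta$. Put $\varphi:=\Div W$ and
$\tau:=\Delta W-\nabla\varphi$. Then $\Div\tau=0$ and
\[
\nabla K+\sigma-\Delta W=\nabla(K-\varphi)+(\sigma-\tau).
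\]
The field $\nabla(K-\varphi)$ is orthogonal to $\sigma$ by assumption and to
$\tau$ by integration by parts. Pythagoras' theorem gives the claim.
\end{proof}

\section{Derivation of the formula}\label{sec:main}

Put $\Omega_0:=\Omega$, $\Omega_\eps:=\Omega\cup\omega_\eps$ for $\eps>0$, and
\[
u_\eps:=u(\Omega_\eps),\qquad
a_\eps(u,v):=\int_M\beta_{\Omega_\eps}\nabla^Mu\cdot\nabla^Mv
+\gamma_{\Omega_\eps}uv\;dx\qquad(\eps\ge0).
\]
The adjoint state $p_0\in H^1(M)$ is defined by requiring, for all
$v\in H^1(M)$,
\begin{equation}\label{eq:adjoint}
a_0(p_0,v)=-2\alpha_1\int_M(u_0-u_d)v\;dx
-2\alpha_2\int_M\nabla^M(u_0-u_d)\cdot\nabla^Mv\;dx .
\end{equation}

\begin{theorem}[Gangl and Sturm {\cite[Thm.~3.2]{GS}}]\label{thm:main}
Let $\Omega\subset M$ be open, $q\in M\setminus\overline\Omega$, and
$\omega\subset\VR^n$ a bounded domain with $0\in\omega$. Suppose that $u_0$ and
$p_0$ are $C^1$ near $q$, and set $U:=V^\top\nabla^Mu_0(q)$ and
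$P:=V^\top\nabla^Mp_0(q)$. Let $K,Q\in\dot{BL}(\VR^n)$ satisfy
\begin{align}
\int_{\VR^n}\beta_\omega\nabla K\cdot\nabla v\;dx
&=-[\beta]\int_\omega U\cdot\nabla v\;dx,\label{eq:K}\\
\int_{\VR^n}\beta_\omega\nabla Q\cdot\nabla v\;dx
&=-[\beta]\int_\omega P\cdot\nabla v\;dx
-\alpha_2\int_{\VR^n}\nabla K\cdot\nabla v\;dx\label{eq:Q}
\end{align}
for all $v\in\dot{BL}(\VR^n)$. Then the limit \eqref{eq:TD} exists and
\begin{equation}\label{eq:formula}
d\Cj(\Omega)(q)=L+\frac{[\beta]}{|\omega|}\int_\omega U\cdot\nabla Q\;dx,
\end{equation}
where
\[
L:=[\beta]\,\nabla^Mu_0(q)\cdot\nabla^Mp_0(q)+[\gamma]\,u_0(q)p_0(q)-[f]\,p_0(q).
\]
\end{theorem}

\begin{remark}
The two summands in \eqref{eq:formula} are called $\partial_\ell G(0,u_0,p_0)$
and $R(u_0,p_0)$ in \cite{GS}.
\end{remark}

For the proof, let $w_\eps:=u_\eps-u_0$ and
\[
D_\eps(u,v):=\int_{\omega_\eps}[\beta]\nabla^Mu\cdot\nabla^Mv
+\big([\gamma]u-[f]\big)v\;dx .
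\]
For small $\eps$ the sets $\omega_\eps$ and $\Omega$ are disjoint, so
\eqref{eq:state} gives $a_\eps(u-u_\eps,v)=a_0(u-u_0,v)+D_\eps(u,v)$ for all
$u,v\in H^1(M)$. The choices $u=u_0$ and $u=u_\eps$ yield
\begin{equation}\label{eq:w}
a_\eps(w_\eps,v)=-D_\eps(u_0,v),\qquad a_0(w_\eps,v)=-D_\eps(u_\eps,v).
\end{equation}
We use the first identity for the state and the second for the cost.

\subsection{Variation of the state}

\begin{lemma}\label{lem:state}
We have
\[
\|\nabla S_\eps w_\eps-\nabla K\|_\omega\to0,\qquad
\eps^{-n/2}\|w_\eps\|_M\to0,\qquad
\eps^{-n/2}\|\nabla^Mw_\eps\|_M\to\|\nabla K\| .
\]
\end{lemma}

\begin{proof}
Define the flux and the source
\[
\sigma:=\beta_\omega\nabla K+[\beta]\chi_\omega U,\qquad
s:=\big([\gamma]u_0(q)-[f]\big)\chi_\omega .
\]
Equation \eqref{eq:K} says exactly that $\sigma$ is orthogonal to $\nabla v$ for
all $v\in\dot{BL}(\VR^n)$. Fix $\delta>0$, take $\theta,\varphi,\tau$ from
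Lemma~\ref{lem:approx}, and fix a ball $B$ containing $\omega$ and their
supports. None of these depends on $\eps$. With $\varphi_\eps$ as in
Lemma~\ref{lem:scaling}(b), we estimate
\[
\rho_\eps:=\eps^{-n/2}\|w_\eps-\varphi_\eps\|_{H^1(M)} .
\]

Let $v\in H^1(M)$ and let $\eps$ be small. By \eqref{eq:w},
$a_\eps(\varphi_\eps-w_\eps,v)=a_\eps(\varphi_\eps,v)+D_\eps(u_0,v)$, and both
terms on the right are integrals over subsets of $T_\eps(B)$. Hence
\eqref{eq:change} gives
\begin{equation}\label{eq:residual}
\eps^{-n}a_\eps(\varphi_\eps-w_\eps,v)
=\int_BX_\eps\cdot\nabla S_\eps v+Y_\eps\,(v\circ T_\eps)\;dx,
\end{equation}
where
\begin{align*}
X_\eps&:=A_\eps\big(\beta_\omega\nabla\varphi
+[\beta]\chi_\omega\nabla S_\eps u_0\big),\\
Y_\eps&:=g_\eps\big(\eps\gamma_\omega\varphi
+([\gamma]\,u_0\circ T_\eps-[f])\chi_\omega\big).
\end{align*}
By Lemma~\ref{lem:scaling}(c), $X_\eps\to\sigma+\beta_\omega\nabla(\varphi-K)$
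and $Y_\eps\to s$ in $L_2(B)$. Since $\tau$ and $\theta$ have compact support in
$B$ and $\Div\tau=0$, integration by parts gives
\begin{equation}\label{eq:zero}
0=\int_B(\tau+\eps\nabla\theta)\cdot\nabla S_\eps v
+\Delta\theta\,(v\circ T_\eps)\;dx .
\end{equation}
Subtract \eqref{eq:zero} from \eqref{eq:residual} and take
$v=\varphi_\eps-w_\eps$. With $c:=\min\{\beta_1,\beta_2,\gamma_1,\gamma_2\}$, the
Cauchy--Schwarz inequality and Lemma~\ref{lem:scaling}(a) yield
\[
c\,\rho_\eps^2\le
2\big(\|X_\eps-\tau-\eps\nabla\theta\|_B+\|Y_\eps-\Delta\theta\|_B\big)\rho_\eps .
\]
The bracket tends to
$\|\sigma-\tau+\beta_\omega\nabla(\varphi-K)\|_B+\|s-\Delta\theta\|_B$.
Therefore
\[
\limsup\rho_\eps\le C\delta,\qquad C:=2\,(2+\max\{\beta_1,\beta_2\})/c .
\]

Now write $w_\eps=\varphi_\eps+(w_\eps-\varphi_\eps)$, and recall that
$S_\eps\varphi_\eps=\varphi$ on $B$ and $\|\nabla(K-\varphi)\|\le\delta$. The
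triangle inequality and Lemma~\ref{lem:scaling}(a),(b) give
\begin{align*}
\|\nabla S_\eps w_\eps-\nabla K\|_\omega&\le2\rho_\eps+\delta,\\
\eps^{-n/2}\|w_\eps\|_M&\le\rho_\eps+o(1),\\
\big|\,\eps^{-n/2}\|\nabla^Mw_\eps\|_M-\|\nabla K\|\,\big|
&\le\rho_\eps+\delta+o(1).
\end{align*}
The left-hand sides do not depend on $\delta$, and their upper limits are at
most $(2C+1)\delta$. As $\delta$ was arbitrary, they tend to zero.
\end{proof}

\subsection{Topological derivative}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert $u_\eps=u_0+w_\eps$ into \eqref{eq:cost} and expand the squares. By
\eqref{eq:adjoint} and \eqref{eq:w}, the part linear in $w_\eps$ is
$-a_0(p_0,w_\eps)=D_\eps(u_\eps,p_0)$. This gives the identity behind Delfour's
method,
\begin{equation}\label{eq:expansion}
\Cj(\Omega_\eps)-\Cj(\Omega)
=D_\eps(u_\eps,p_0)+\alpha_1\|w_\eps\|_M^2+\alpha_2\|\nabla^Mw_\eps\|_M^2 .
\end{equation}
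By \eqref{eq:change},
\[
\eps^{-n}D_\eps(u_\eps,p_0)
=\int_\omega[\beta]A_\eps\nabla S_\eps u_\eps\cdot\nabla S_\eps p_0
+g_\eps\big([\gamma]\,u_\eps\circ T_\eps-[f]\big)(p_0\circ T_\eps)\;dx .
\]
Lemma~\ref{lem:state} and Lemma~\ref{lem:scaling}(a),(c) show that, in
$L_2(\omega)$,
\[
\nabla S_\eps u_\eps\to U+\nabla K,\quad u_\eps\circ T_\eps\to u_0(q),\quad
\nabla S_\eps p_0\to P,\quad p_0\circ T_\eps\to p_0(q).
\]
Also $U\cdot P=\nabla^Mu_0(q)\cdot\nabla^Mp_0(q)$, because $V^\top$ is an
isometry on $T_qM$. Applying Lemma~\ref{lem:state} to the last two terms of
\eqref{eq:expansion} as well, we obtain
\begin{equation}\label{eq:limit}
\eps^{-n}\big(\Cj(\Omega_\eps)-\Cj(\Omega)\big)\to
|\omega|L+[\beta]\int_\omega P\cdot\nabla K\;dx+\alpha_2\|\nabla K\|^2 .
\end{equation}
Finally, \eqref{eq:Q} with $v=K$ and \eqref{eq:K} with $v=Q$ give
\[
[\beta]\int_\omega P\cdot\nabla K\;dx+\alpha_2\|\nabla K\|^2
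=-\int_{\VR^n}\beta_\omega\nabla Q\cdot\nabla K\;dx
=[\beta]\int_\omega U\cdot\nabla Q\;dx .
\]
Dividing \eqref{eq:limit} by $\eps^{-n}|\omega_\eps|$, which tends to $|\omega|$,
proves \eqref{eq:formula}.
\end{proof}

\begin{remark}
The $C^1$ hypothesis entered only through the limits in
Lemma~\ref{lem:scaling}(c), and these were needed only in $L_2(\omega)$. By
\eqref{eq:change} and the chain rule, they hold in that sense whenever $q$ is an
$L_2$ Lebesgue point of $u_0$, $p_0$, $\nabla^Mu_0$ and $\nabla^Mp_0$. The same
proof therefore gives \eqref{eq:formula} for almost every
$q\in M\setminus\overline\Omega$ without this hypothesis. The use of Lebesgue
points for this purpose is taken from Wachsmuth \cite{Wachsmuth}, who treats
$L_2$ tracking in Euclidean domains.
\end{remark}

\section*{Conclusion}

We have derived the formula of Gangl and Sturm from one energy estimate and the
expansion of a quadratic cost. Apart from the solvability of the equations in
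the statement, the proof uses only a change of variables, integration by parts,
the Cauchy--Schwarz inequality and the fact that a harmonic function in
$L_2(\VR^n)$ vanishes. The geometry enters solely through the continuity of the
metric at $q$, and the second corrector $Q$ serves only to rewrite the limit
\eqref{eq:limit}.

\end{document}
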